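# Sharp guarantees for lifted samplers with optimal directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifted sampler is built from a Metropolis–Hastings (MH) algorithm by giving a direction to each proposed move. Gagnon and Maire proved that, whatever the directions, its asymptotic variance is at most $\kappa$ times that of MH, plus $\kappa-1$ times the variance of the estimated function, with $\kappa=2$. They asked whether optimal directions always beat MH. We show that they do not. We also determine how far optimizing the directions can lower $\kappa$, for finite state-spaces and the usual acceptance probability. If one choice of directions must serve all functions, the best constant remains 2. It also remains 2 if the directions may depend on the function but must come from a partial order. When both restrictions are dropped, it is exactly $3/2$. If no move is proposed with probability above $\delta\le 1/3$, the best constant for a single choice of directions is exactly $1+\delta$, whereas for a single partial order it is still 2. Except for $3/2$, these lower bounds hold for functions with arbitrarily long autocorrelation times, so a larger additive term cannot improve them. The main tool is an exact minimum principle for the asymptotic variance of a lifted sampler.

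## 1 Introduction

Lifting is a way of reducing the backtracking of a Markov chain Monte Carlo algorithm (Gustafson, 1998; Chen et al., 1999; Diaconis et al., 2000). Start from an MH algorithm with target $\pi$ and proposal $Q$, and label each possible move as forward or backward, with opposite labels for opposite moves. The lifted sampler carries a direction, proposes only moves in that direction, and turns around when a proposal is rejected. For a nearest-neighbour walk on the integers, the labels are obvious. On other state-spaces they are a design choice, usually made through a partial order (Gagnon and Maire, 2024).

When the two directions have proposal probability $1/2$ at every state, the lifted sampler is at least as good as MH (Andrieu and Livingstone, 2021, Theorem 7). For arbitrary directions, Gagnon and Maire (2026, Theorem 2) proved that the asymptotic variances satisfy

$$\mathrm{var}(f,P_{\rm Lifted})\le \kappa\,\mathrm{var}(f,P_{\rm MH})+(\kappa-1)\,\mathbb V\mathrm{ar}_\pi[f] \tag{1}$$

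with $\kappa=2$. Ascolani et al. (2025) obtained a bound of the same form for mixture models. Other recent work studies the relaxation times of given lifts (Eberle and Lörler, 2026; Dubail, 2026).

Gagnon and Maire show that $\kappa=2$ is sharp with a three-state example. The loss in that example comes from a poor choice of directions, and another choice beats MH. They therefore ask whether an optimal choice exists, and whether the resulting sampler is guaranteed to beat MH. The known results leave open whether the factor 2 is a cost of lifting or only a cost of lifting badly.

Our main contribution is to settle this on finite state-spaces, with the usual acceptance probability. The table gives the smallest $\kappa$ for which (1) can always be achieved by a suitable choice of directions.

| | One choice for all $f$ | Choice may depend on $f$ |
|---|:---:|:---:|
| Directions from a partial order | $2$ | $2$ |
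| Arbitrary directions | $2$ | $3/2$ |

We then consider proposals that give no single move a probability above $\delta$. With arbitrary directions, one choice achieves $\kappa=1+\delta$ for all $f$, and this is sharp for $\delta\le1/3$. Partial orders behave very differently. With one order for all $f$, the constant is 2 for every $\delta$. With an order tailored to $f$, its limit as $\delta\to0$ lies between $1.64$ and $5/3$.

A Peskun-type ordering (Peskun, 1973) with the reversible counterpart of the lifted sampler gives neither the lower bounds nor the constant $3/2$. We use instead an exact formula for the asymptotic variance as a minimum over flows. It is related to the variational principles for non-reversible chains of Gaudillière and Landim (2014) and Huang and Mao (2020). Its useful feature here is that it involves a single flow on the original state-space, with an explicit term for the gain due to persistent movement.

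The article is organized as follows. Section 2 defines the samplers and presents the formula, the upper bounds and the main theorem. Section 3 gives the four examples behind the lower bounds, and Section 4 concludes. Two proofs are deferred to Appendix A. Appendix B shows that directions with no loss always exist when the target and the proposal have Lebesgue densities.

## 2 MH and lifted algorithms: Definitions and comparison under optimal directions

### 2.1 MH algorithm

A *problem* is a pair $(\pi,Q)$ on a finite set $\mathcal X$, where $\pi$ is a positive probability and $Q$ is an irreducible stochastic matrix. We assume that $Q(x,x)=0$, and that $Q(x,y)>0$ if and only if $Q(y,x)>0$. Pairs $e=\{x,y\}$ with $Q(x,y)>0$ are called *edges*. For $y\ne x$, the MH kernel is $P_{\rm MH}(x,y)=c(x,y)/\pi(x)$, where

$$c(x,y):=\pi(x)Q(x,y)\wedge\pi(y)Q(y,x).$$

Throughout, $f:\mathcal X\to\mathbb R$ is non-zero with mean zero under $\pi$. We write $\langle f,u\rangle=\sum_x\pi(x)f(x)u(x)$ and $\|f\|^2=\langle f,f\rangle$. For a stationary chain $\{X_k\}$ with kernel $P$, let

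$$\mathrm{var}(f,P):=\lim_{T\to\infty}\frac1T\,\mathbb V\mathrm{ar}\Big[\sum_{k=1}^Tf(X_k)\Big],\qquad V(f,P):=\frac{\mathrm{var}(f,P)+\|f\|^2}{2}.$$

A *flow* is an antisymmetric function $j(x,y)$ on pairs of neighbours, and $\operatorname{div}j(x):=\sum_yj(x,y)$. Let $\mathcal J_f$ be the set of flows with $\operatorname{div}j(x)=\pi(x)f(x)$ for all $x$. Since $V(f,P_{\rm MH})=\langle f,(I-P_{\rm MH})^{-1}f\rangle$, the classical Thomson and Dirichlet principles (see Lyons and Peres, 2016, Chapter 2) give

$$V(f,P_{\rm MH})=\min_{j\in\mathcal J_f}\sum_e\frac{j(e)^2}{c(e)}=\max_u\Big\{2\langle f,u\rangle-\sum_{e=\{x,y\}}c(e)\,(u(x)-u(y))^2\Big\}. \tag{2}$$

The integrated autocorrelation time under MH is $\tau(f):=\mathrm{var}(f,P_{\rm MH})/\|f\|^2$. If MH leaves each state in the support of $f$ with probability at most $\theta$, then taking $u=f/(2\theta)$ in (2) gives

$$\tau(f)\ge 1/\theta-1. \tag{3}$$

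### 2.2 Lifted samplers

A *choice of directions* $\sigma$ assigns a sign $\sigma(x,y)=-\sigma(y,x)$ to each pair of neighbours. Its directional neighbourhoods are $\mathrm N_\nu(x):=\{y:\sigma(x,y)=\nu\}$ for $\nu=\pm1$. Up to pairs that are never proposed, these are exactly the neighbourhoods allowed by Assumption 1 of Gagnon and Maire (2026). We call $\sigma$ *ordered* if there is a partial order $\prec$ such that, for neighbours $x$ and $y$, $\sigma(x,y)=+1$ if and only if $x\prec y$.

Let $q(x,y):=Q(x,\mathrm N_{\sigma(x,y)}(x))$ be the mass of the directional neighbourhood of $x$ that contains $y$. Define

$$c_\sigma(x,y):=\frac{\pi(x)Q(x,y)}{q(x,y)}\wedge\frac{\pi(y)Q(y,x)}{q(y,x)},\qquad t_\nu(x):=\sum_{y\in \mathrm N_\nu(x)}\frac{c_\sigma(x,y)}{\pi(x)}\le1 .$$

The lifted kernel $P_\sigma$ moves from $(x,\nu)$ to $(y,\nu)$ with probability $c_\sigma(x,y)/\pi(x)$ for $y\in \mathrm N_\nu(x)$. With the remaining probability $1-t_\nu(x)$, it moves to $(x,-\nu)$. This is the sampler of Gagnon and Maire with acceptance function $1\wedge r$, and it leaves $\pi\otimes\mathcal U\{-1,+1\}$ invariant. We apply $f$ to the first component.

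We have $c_\sigma(x,y)\le\pi(x)\wedge\pi(y)$ and

$$c_\sigma(x,y)\ge\frac{c(x,y)}{q(x,y)\vee q(y,x)}, \tag{4}$$

with equality in (4) when $\pi(x)Q(x,y)=\pi(y)Q(y,x)$.

### 2.3 A Thomson principle for lifted samplers

For a flow $j$, let $J_\nu(x):=\sum_{y\in \mathrm N_\nu(x)}j(x,y)$ and $Dj:=J_{+1}-J_{-1}$. Define

$$\mathcal E_\sigma(j):=2\sum_e\frac{j(e)^2}{c_\sigma(e)}-\frac12\sum_x\frac{Dj(x)^2}{\pi(x)},\qquad L_x(j):=\sum_{\nu=\pm1}\Bigg[\sum_{y\in \mathrm N_\nu(x)}\frac{j(x,y)^2}{c_\sigma(x,y)}-\frac{J_\nu(x)^2}{\pi(x)}\Bigg].$$

The identity $(a-b)^2+(a+b)^2=2a^2+2b^2$ and the Cauchy–Schwarz inequality give, respectively,

$$\mathcal E_\sigma(j)=\sum_xL_x(j)+\frac12\sum_x\frac{\operatorname{div}j(x)^2}{\pi(x)}, \tag{5}$$

$$L_x(j)\ge\sum_{\nu=\pm1}(1-t_\nu(x))\sum_{y\in \mathrm N_\nu(x)}\frac{j(x,y)^2}{c_\sigma(x,y)}\ge0. \tag{6}$$

**Proposition 1.** *For every problem, every $\sigma$ and every $f$,*

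$$V(f,P_\sigma)=\min_{j\in\mathcal J_f}\mathcal E_\sigma(j),\qquad\text{equivalently}\qquad \tfrac12\mathrm{var}(f,P_\sigma)=\min_{j\in\mathcal J_f}\sum_xL_x(j).$$

*Sketch of the proof.* A solution of the Poisson equation for $P_\sigma$ yields a critical point of $\mathcal E_\sigma$ on $\mathcal J_f$. By (5) and (6), this point is a minimum. The full proof is in Appendix A. ∎

The first term of $\mathcal E_\sigma$ is the energy of the reversible counterpart $P_{\rm rev}$, which resamples the direction at each iteration. The second term is the gain from keeping the direction.

For lower bounds we will also use a dual form. For an edge $\{x,y\}$ with $\sigma(x,y)=\nu$, put

$$C(x,y):=\frac{c_\sigma(x,y)}{2-t_\nu(x)-t_{-\nu}(y)}\in(0,\infty].$$

**Lemma 1.** *For every $u:\mathcal X\to\mathbb R$, with the convention $\infty\cdot0=0$,*

$$V(f,P_\sigma)\ge2\langle f,u\rangle-\sum_{e=\{x,y\}}C(e)\,(u(x)-u(y))^2 .$$

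*Proof.* By (5) and (6), $\mathcal E_\sigma(j)\ge\sum_ej(e)^2/C(e)$. Each term is at least $2j(x,y)(u(x)-u(y))-C(e)(u(x)-u(y))^2$. For $j\in\mathcal J_f$, we have $\sum_ej(x,y)(u(x)-u(y))=\langle f,u\rangle$. ∎

### 2.4 The comparison

Define the *loss*

$$\rho(f,\sigma):=\frac{V(f,P_\sigma)}{V(f,P_{\rm MH})}.$$

Inequality (1) says exactly that $\rho(f,\sigma)\le\kappa$. Also, $\rho(f,\sigma)\ge\kappa\ge1$ implies $\mathrm{var}(f,P_\sigma)\ge\kappa\,\mathrm{var}(f,P_{\rm MH})$. Since $c_\sigma\ge c$, Proposition 1 recovers the known bound $\rho\le2$. We now give three ways of choosing directions.

**Proposition 2.** *Consider a problem with $Q(x,y)\le\delta\le 1$ for all $x,y$.*

1. *There is a choice $\sigma$, depending only on $Q$, such that $\rho(f,\sigma)\le1+\delta$ for all $f$.*
2. *If the edges are directed by independent fair coins, then $\mathbb E[\rho(f,\sigma)]\le3/2$ for each $f$.*
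3. *If $\sigma$ comes from a uniformly random total order, then $\mathbb E[\rho(f,\sigma)]\le5/3+6\sqrt\delta$ for each $f$.*

In Results 2 and 3, the directions are drawn once, before the chain is run. The construction for Result 1 is a weighted form of the classical Euler tour argument; a closely related orientation theorem appears in Chakrabarty et al. (2009).

*Proof.* In each case we evaluate $\mathcal E_\sigma$ at the flow $j$ that attains the minimum in (2).

*Result 1.* At each state $x$, list the edges by decreasing proposal probability $p_1\ge p_2\ge\cdots$. Pair the first with the second, the third with the fourth, and so on. An edge has at most one partner at each endpoint, so the pairs link the edges into edge-disjoint trails, open or closed.

Direct each trail consistently. Every pair at $x$ then has one edge in each directional neighbourhood, so

$$|Q(x,\mathrm N_{+1}(x))-Q(x,\mathrm N_{-1}(x))|\le p_1-p_2+p_3-\cdots\le\delta .$$

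Hence $q\le(1+\delta)/2$, and (4) gives $2/c_\sigma\le(1+\delta)/c$.

*Result 2.* By independence, $\mathbb E[Dj(x)^2]=\sum_yj(x,y)^2$. Therefore

$$\mathbb E[\mathcal E_\sigma(j)]=\sum_{e=\{x,y\}}j(e)^2\Big(\mathbb E\Big[\frac2{c_\sigma(e)}\Big]-\frac1{2\pi(x)}-\frac1{2\pi(y)}\Big). \tag{7}$$

Fix $e$ and condition on its direction. Then $1/c_\sigma(e)=A_x\vee A_y$, where $A_x=q(x,y)/(\pi(x)Q(x,y))$ and $A_y$ is defined symmetrically. These two variables are independent. The variable $A_x$ lies in the interval $[1/\pi(x),\,1/(\pi(x)Q(x,y))]$, and its mean is the midpoint. The same holds for $A_y$.

By convexity, $\mathbb E[A_x\vee A_y]$ can only increase if each variable is replaced by a uniform choice between the endpoints of its interval. In three of the four resulting cases, we bound the maximum by $1/c(e)$. This gives

$$\mathbb E\Big[\frac2{c_\sigma(e)}\Big]\le\frac{3}{2c(e)}+\frac12\Big(\frac1{\pi(x)}\vee\frac1{\pi(y)}\Big).$$

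The negative terms in (7) absorb the last term.

*Result 3.* Order the states by independent uniform labels in $[0,1]$. Condition on the labels $a<b$ of two neighbours $x\prec y$. Then $q(x,y)$ has mean within $\delta$ of $1-a$ and variance at most $\delta/4$. Hence $\mathbb E|q(x,y)-(1-a)|\le\frac32\sqrt\delta$, and likewise $\mathbb E|q(y,x)-b|\le\frac32\sqrt\delta$. For $a<b$,

$$(1-a)\vee b=\tfrac12\big(1+|1-2a|\vee|1-2b|\big), \tag{8}$$

and the mean of this quantity over the two labels is $5/6$. By (4), $\mathbb E[2/c_\sigma]\le(5/3+6\sqrt\delta)/c$. ∎

To state our main result, define

$$U(\delta):=\sup_{(\pi,Q)}\ \min_\sigma\ \sup_f\ \rho(f,\sigma),\qquad F(\delta):=\sup_{(\pi,Q)}\ \sup_f\ \min_\sigma\ \rho(f,\sigma),$$

where the outer suprema are over problems with $\max_{x,y}Q(x,y)\le\delta$. Thus $U$ is the best constant in (1) for directions that are uniform in $f$, and $F$ is the best constant for function-specific directions. Define $U_{\rm ord}$ and $F_{\rm ord}$ in the same way, with $\sigma$ restricted to ordered choices. The value $\delta=1$ puts no restriction on the problem.

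**Theorem 1.**

1. $U(1)=U_{\rm ord}(1)=F_{\rm ord}(1)=2$ *and* $F(1)=3/2$.
2. $U(\delta)=1+\delta$ *for* $0<\delta\le1/3$.
3. *For every $\delta\in(0,1]$, we have $U_{\rm ord}(\delta)=2$ and $\kappa_0\le F_{\rm ord}(\delta)\le5/3+6\sqrt\delta$, where*
$$\kappa_0:=\int_0^1\frac{\mathrm ds}{R(s)}\approx1.646,\qquad R(s):=\frac s{1+s}+\log\frac2{1+s}.$$

*For any $M$, all the lower bounds except $F(1)\ge3/2$ remain valid when only functions with $\tau(f)\ge M$ are considered.*

*Proof.* The upper bounds follow from $\rho\le2$ and Proposition 2. The lower bounds, together with the estimates of $\tau$, are proved in Section 3. Example 1 treats $U$, Example 2 treats $F(1)$, Example 3 treats $F_{\rm ord}(1)$, and Example 4 treats Result 3. ∎

We make three remarks. Firstly, the last assertion shows that these lower bounds do not depend on the form of the additive term in (1). For instance, if $A<2$, there is no constant $B$ such that every problem admits directions with $\mathrm{var}(f,P_\sigma)\le A\,\mathrm{var}(f,P_{\rm MH})+B\|f\|^2$ for all $f$.

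Secondly, a choice of directions that is optimal for all functions need not exist. If it always did, we would have $U(1)=F(1)$.

Thirdly, for diffuse proposals, the loss is due to the requirement that the directions come from an order. As $\delta\to0$, arbitrary directions chosen without knowledge of $\pi$ or $f$ have worst-case loss tending to 1. An order chosen with full knowledge of both can still have loss above $1.64$.

## 3 Lower bounds: Four examples

Multiplying $\pi$ by a constant multiplies $\|f\|^2$ and the variational expressions of Section 2 by that constant. It leaves $\rho$ and $\tau$ unchanged, so we work with unnormalized weights.

### 3.1 Example 1: An odd cycle

Let $n\ge3$ be odd, let $\eta\in(0,1/2)$, and let $p_1,\dots,p_m>0$ sum to $1-2\eta$. Take a cycle of $n$ states of weight 1. Each of them proposes its two neighbours on the cycle with probability $\eta$ each. It also has $m$ private neighbours of weight $w$, called *gates*, which it proposes with probabilities $p_1,\dots,p_m$.

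Each gate forms a clique with $K\ge0$ further private states of weight $1/K$. Gates and clique states propose a uniformly chosen neighbour. The cliques serve only to make proposal probabilities small.

**Proposition 3.** *The following holds for every choice of directions $\sigma$.*

1. *If $\eta\le1/4$ and $n\ge4/\eta^2$, some $f$ has $\rho(f,\sigma)\ge2p_1$ and $\tau(f)=(1-1/n)/\eta-1$.*
2. *If $m\ge3$ is odd, all $p_i$ equal $\delta$, and $w\ge K+2$, some $f$ has $\rho(f,\sigma)\ge(1-1/w)(1+\delta)$ and $\tau(f)=2w/\delta-1$.*

*Proof.* Directions cannot alternate all the way around an odd cycle. Hence some cycle state $x$ has one cycle edge in each of its two directional neighbourhoods.

*Result 1.* Let $e=\{x,y\}$ be the cycle edge in the same directional neighbourhood as the first gate of $x$. Then $q(x,y)\ge\eta+p_1$. Take $f=\mathbf 1_x-\mathbf 1_y$.

Every flow in $\mathcal J_f$ vanishes between the cycle and the gates. On the cycle it equals $k+\alpha\gamma$ for some $\alpha\in\mathbb R$, where $k$ is the unit flow along $e$ and $\gamma$ is the unit circulation. By (2), $V(f,P_{\rm MH})=(1-1/n)/\eta$, which gives $\tau(f)$.

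By (5) and (6), flow inside the cliques cannot lower $\mathcal E_\sigma$. Write $\mathcal E_\sigma(\cdot,\cdot)$ for the associated bilinear form. Minimizing over $\alpha$ gives

$$V(f,P_\sigma)=\mathcal E_\sigma(k)-\frac{\mathcal E_\sigma(k,\gamma)^2}{\mathcal E_\sigma(\gamma)}.$$

Since $\eta\le c_\sigma(e)\le\eta/(\eta+p_1)$, we have

$$\mathcal E_\sigma(k)=\frac2{c_\sigma(e)}-1\ge\frac{2p_1}\eta+1,\qquad|\mathcal E_\sigma(k,\gamma)|\le\frac2\eta+2 .$$

Now let $z$ be a cycle state. If its two cycle edges lie in the same directional neighbourhood, then $J_{\pm1}(z)=0$ for $\gamma$, and $c_\sigma\le1$ gives $L_z(\gamma)\ge2$. Otherwise,

$$L_z(\gamma)\ge\sum_\nu\Big(\frac{Q(z,\mathrm N_\nu(z))}\eta-1\Big)=\frac1\eta-2\ge2.$$

Thus $\mathcal E_\sigma(\gamma)\ge2n\ge8/\eta^2$, and the subtracted term is at most $(1+\eta)^2/2\le1$. We conclude that $V(f,P_\sigma)\ge2p_1/\eta$.

*Result 2.* One directional neighbourhood of $x$ contains a cycle edge and at least $(m+1)/2\ge2$ gates. Its mass $\bar q$ is at least $\eta+(m+1)\delta/2=(1+\delta)/2$. Let $a$ and $b$ be two of these gates, and take $f=\mathbf 1_a-\mathbf 1_b$.

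Every $j\in\mathcal J_f$ has $j(a,x)=j(x,b)=w$, and vanishes between the cycle and the other gates. Since $c(x,a)=c(x,b)=\delta$, we get $V(f,P_{\rm MH})=2w^2/\delta$, which gives $\tau(f)$.

Both $c_\sigma(x,a)$ and $c_\sigma(x,b)$ are at most $\delta/\bar q$. The flows on these two edges cancel in $J_\nu(x)$, and $c_\sigma\le1$ on the cycle, so $L_x(j)\ge2w^2\bar q/\delta$.

The neighbours of a gate have total weight at most 2, so $t_{\pm1}\le2/w$ at gates. By (6), $L_a(j)$ and $L_b(j)$ are each at least $(1-2/w)w^2\bar q/\delta$. Adding the three bounds gives $\rho(f,\sigma)\ge2\bar q(1-1/w)$. ∎

For $U(1)\ge2$, use Result 1 with $m=1$ and $K=0$, and let $\eta\to0$. With $w=1-2\eta$, the proposal is reversible, so this loss occurs even for an MH algorithm that never rejects.

For $U(\delta)\ge1+\delta$ with $\delta<1/3$, let $m$ be the largest odd integer with $m\delta<1$. Then $m\ge3$ and $\eta=(1-m\delta)/2\in(0,\delta]$. Use Result 2 with $K=\lceil1/\delta\rceil$ and let $w\to\infty$. The case $\delta=1/3$ follows because $U$ is non-decreasing.

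### 3.2 Example 2: A star

Let $Q$ be the simple random walk on a star with $k\ge2$ leaves. Give weight 1 to each leaf and weight $k$ to the centre. Let $f=\mathbf 1_a-\mathbf 1_b$ for two fixed leaves $a$ and $b$.

**Proposition 4.** *We have $\mathrm{var}(f,P_{\rm MH})=\|f\|^2$. For every $\sigma$, we have $\mathrm{var}(f,P_\sigma)\ge(2-2/k)\|f\|^2$, and hence $\rho(f,\sigma)\ge3/2-1/k$.*

*Proof.* Here $\|f\|^2=2$, and $c=c_\sigma=1$ on every edge. The only flow in $\mathcal J_f$ sends one unit from $a$ to $b$, so $V(f,P_{\rm MH})=2$. For this flow, $L_x$ vanishes at the leaves and is at least $2-2/k$ at the centre. Apply Proposition 1. ∎

This proves $F(1)\ge3/2$. For this single function and large $k$, every lifted sampler has nearly twice the asymptotic variance of MH. Note also that $P_{\rm rev}=(I+P_{\rm MH})/2$ for every $\sigma$. An argument that passes through $P_{\rm rev}$ therefore cannot give a constant below 2.

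### 3.3 Example 3: One state that defeats every order

Let $(\pi_0,Q_0)$ be any problem on a set $\mathcal X_0$ with $Q_0$ reversible for $\pi_0$. Add a state $o$ of weight $\epsilon$. For $\eta\in(0,1/4]$ and $x,y\in\mathcal X_0$, set

$$Q(x,y)=\eta\,Q_0(x,y),\qquad Q(x,o)=1-\eta,\qquad Q(o,x)=\pi_0(x).$$

**Proposition 5.** *Let $f$ be any non-zero centred function on $\mathcal X_0$, extended by $f(o)=0$. Then $\tau(f)\ge1/(\eta+\epsilon)-1$ and*

$$\liminf_{\epsilon\to0}\ \min_{\sigma\text{ ordered}}\rho(f,\sigma)\ge\omega:=2(1-\eta)(1-2\eta).$$

*Proof.* The first claim is (3). For the second, put $c_0(x,y)=\pi_0(x)Q_0(x,y)$ and let $x\prec y$ be neighbours in $\mathcal X_0$.

If $x\prec o$, then $q(x,y)\ge1-\eta$. Otherwise $o\prec x\prec y$, and transitivity gives $q(y,x)\ge1-\eta$. In both cases, the equality case of (4) yields $c_\sigma(x,y)\le\eta c_0(x,y)/(1-\eta)$.

Also $c_\sigma(x,o)\le\epsilon$. For small $\epsilon$, it follows that $t_{\pm1}\le2\eta$ on $\mathcal X_0$. Therefore $C(x,y)\le\eta c_0(x,y)/\omega$ and $C(x,o)\le2\epsilon$.

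Let $u_0$ attain the maximum $V_0$ in (2) for the problem $(\pi_0,Q_0)$. Apply Lemma 1 with $u=\omega u_0/\eta$ on $\mathcal X_0$ and $u(o)=0$. This gives $V(f,P_\sigma)\ge\omega V_0/\eta-O(\epsilon)$. On the other hand, $V(f,P_{\rm MH})\le V_0/\eta$ by (2). ∎

Letting $\eta\to0$ proves $F_{\rm ord}(1)\ge2$. Three states suffice, since $\mathcal X_0$ may have two elements.

### 3.4 Example 4: A diffuse proposal that defeats every order

Let $n\equiv5\pmod 8$ be a large prime and let $\eta=1/\log n$. Give weight 1 to each element of the field $\mathbb F_n$. Let $\Gamma$ be the group of non-zero fourth powers, and let $S$ be the set of non-squares. Since $-1$ is a square but not a fourth power, we have $S=-S$, and the sets $\Gamma$, $-\Gamma$ and $S$ partition $\mathbb F_n\setminus\{0\}$. Set

$$Q(x,x+z)=\frac{2\eta}{n-1}\quad(z\in S),\qquad Q(x,x+z)=n^{-4}\quad(z\in-\Gamma),$$

and spread the remaining mass evenly over $z\in\Gamma$. All proposal probabilities are at most $5/n$.

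**Proposition 6.** *As $n\to\infty$, the following holds uniformly over ordered $\sigma$.*

1. *Every $f$ satisfies $\tau(f)\ge(1-o(1))/\eta$ and $V(f,P_{\rm MH})\le(1+o(1))\|f\|^2/\eta$.*
2. *If $f$ is the quadratic character of $\mathbb F_n$, then $\rho(f,\sigma)\ge\kappa_0-o(1)$.*
3. *If $z$ is the largest state in the order and $f=\mathbf 1_z-1/n$, then $\rho(f,\sigma)\ge2-o(1)$.*

*Sketch of the proof.* Steps in $\Gamma$ are almost always rejected, but they determine the masses of the directional neighbourhoods. As in a quasi-random tournament (Chung and Graham, 1991), they are spread evenly along any order. A typical state of relative rank $r$ therefore has forward mass close to $1-r$. By (8), steps in $S$ are then slowed down, and Lemma 1 converts this into the stated bounds. The full proof is in Appendix A. ∎

There are infinitely many such primes, so this proves the lower bounds in Result 3 of Theorem 1.

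## 4 Conclusion

On finite state-spaces, optimizing the directions does not remove the factor 2 from the guarantee of Gagnon and Maire. Without assumptions on the proposal, the constant improves only if the directions are both tailored to the function and allowed not to come from an order. It then becomes $3/2$. For diffuse proposals, balanced directions remove almost all of the possible loss, while partial orders do not.

Three constants are not determined here. The first is $U(\delta)$ for $1/3<\delta<1$, which lies in $[4/3,1+\delta]$. The second is $\lim_{\delta\to0}F_{\rm ord}(\delta)$, which lies in $[\kappa_0,5/3]$. The third is the analogue of $F(1)$ for functions with $\tau(f)\to\infty$. Example 2 has $\tau(f)=1$, so function-specific directions may do better than $3/2$ in that regime.

## A Proofs

**Proof of Proposition 1.** The invariant distribution of $P_\sigma$ has full support. Hence all states are recurrent, and two states joined by a possible transition lie in the same closed class. Since $Q$ is irreducible, each layer $\mathcal X\times\{\nu\}$ lies within one class. Thus $f$ is centred on every class, and $(I-P_\sigma)g=f$ has a solution.

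Write $g(x,\nu)=u(x)+\nu v(x)$. Up to a bounded term, the partial sums of $f$ along the chain form a martingale. Its increments have variance $\|g\|^2-\|P_\sigma g\|^2=2\langle f,u\rangle-\|f\|^2$, where the norms on the left are taken on the lifted space. So $V(f,P_\sigma)=\langle f,u\rangle$.

Define the flow

$$j(x,y):=\tfrac12c_\sigma(x,y)\big[u(x)-u(y)-\sigma(x,y)(v(x)+v(y))\big].$$

For $y\in \mathrm N_\nu(x)$, the bracket equals $g(x,-\nu)-g(y,\nu)$. The Poisson equation at $(x,\nu)$ therefore reads

$$f(x)=2\nu v(x)+\frac{2J_\nu(x)}{\pi(x)}.$$

Adding and subtracting the equations for $\nu=\pm1$ gives $j\in\mathcal J_f$ and $Dj(x)=-2\pi(x)v(x)$.

For any flow $k$, the product $\sigma(x,y)k(x,y)$ is symmetric in $x$ and $y$. Hence

$$\mathcal E_\sigma(j,k)=\sum_{e=\{x,y\}}k(x,y)\big[u(x)-u(y)-\sigma(x,y)(v(x)+v(y))\big]+\sum_xv(x)\,Dk(x)=\sum_xu(x)\operatorname{div}k(x).$$

Taking $k=j$ gives $\mathcal E_\sigma(j)=\langle f,u\rangle$. If $\operatorname{div}k=0$, then $\mathcal E_\sigma(j+k)=\mathcal E_\sigma(j)+\mathcal E_\sigma(k)$, and $\mathcal E_\sigma(k)\ge0$ by (5) and (6). So $j$ is a minimizer. The second formula follows from (5). ∎

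**Proof of Proposition 6.** Call $\{x,y\}$ *open* if $y-x\in S$, and *blocked* otherwise. Then $c=2\eta/(n-1)$ on open edges and $c=n^{-4}$ on blocked edges.

We first recall a standard estimate. The additive Fourier transform of the indicator of a multiplicative subgroup $H$ is constant on the cosets of $H$. By Parseval's identity, its modulus is at most $\sqrt n$ at non-zero frequencies. The same then holds for any coset $H'$ of $H$, in particular for $\Gamma$ and $S$. Consequently, for all $A,B\subset\mathbb F_n$,

$$\Big|\#\{(x,y)\in A\times B:y-x\in H'\}-\frac{|H'||A||B|}n\Big|\le n^{3/2}. \tag{9}$$

*Result 1.* MH moves with probability at most $\eta+n^{-3}$, so (3) gives the bound on $\tau$. The Fourier estimate for $S$ shows that the open edges alone give a spectral gap of at least $\eta(1-2\sqrt n/(n-1))$. This gives the bound on $V$.

*Estimates valid for every order.* All pairs of states are edges, so the order is total. Let $r_x$ be the rank of $x$ divided by $n$. Put

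$$s_x=|1-2r_x|,\qquad d(x)=\#\{y\succ x:y-x\in\Gamma\},\qquad W(s,s')=\frac1{1+s\vee s'}.$$

Cut the order into $\lceil n^{1/4}\rceil$ intervals of nearly equal size. Given a set $A$, apply (9) for each interval to the part of $A$ in that interval and the set of states above it. There are $O(n^{7/4})$ pairs within intervals, so

$$\sum_{x\in A}\big(d(x)-n(1-r_x)/4\big)=O(n^{7/4}).$$

Choosing $A$ according to the sign of the summand gives the same bound for the sum of absolute values.

Call $x$ *typical* if $|d(x)-n(1-r_x)/4|\le n^{7/8}$ and $0<d(x)<|\Gamma|$. By Markov's inequality, the first condition fails at $O(n^{7/8})$ states. When it holds, the second can fail only if $r_x$ is within $O(n^{-1/8})$ of 0 or 1. So there are $O(n^{7/8})$ atypical states.

At a typical state, $Q(x,\mathrm N_{+1}(x))=1-r_x+o(1)$, and both directional neighbourhoods have mass at least $1/n$. For typical $x$ and $y$, these facts, (8) and the equality case of (4) give

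$$c_\sigma(x,y)=(1+o(1))\frac{4\eta}nW(s_x,s_y)\ \text{ on open edges},\qquad c_\sigma(x,y)\le n^{-3}\ \text{ on blocked edges}.$$

Call $x$ *regular* if it is typical and $\sum_{y\text{ atypical}}c_\sigma(x,y)\le\eta$. The sum of $c_\sigma$ over the edges at any state is at most 2. Hence the number of irregular states is $O(n^{7/8}/\eta)=o(n\eta)$. At regular states, $t_{\pm1}\le6\eta$. We obtain:

- $C(x,y)=(1+o(1))(2\eta/n)W(s_x,s_y)$ on open edges between regular states;
- $C(x,y)\le n^{-3}$ on blocked edges between regular states;
- $C(x,y)\le2c_\sigma(x,y)$ whenever one endpoint is regular.

*Result 2.* Here $|f(x)|=1$ for $x\neq0$. Note that $R(s)=\int_0^1W(s,s')\,\mathrm ds'\ge1/2$. Take $u(x)=f(x)/(\eta R(s_x))$ at regular states and $u=0$ elsewhere. Then $\langle f,u\rangle=(\kappa_0+o(1))n/\eta$.

Since $u=O(1/\eta)$, blocked edges and edges with an irregular endpoint contribute $o(n/\eta)$ to the sum in Lemma 1. The remaining contribution is

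$$(1+o(1))\,\frac\eta n\sum_{x,y\text{ regular}}\mathbf 1(y-x\in S)\,W(s_x,s_y)\,(u(x)-u(y))^2,$$

where the sum is over ordered pairs.

Apart from the indicator, the summand is $\eta^{-2}$ times a fixed bounded Lipschitz function of $(f(x),s_x,f(y),s_y)$. Group the regular states into a fixed number of cells according to $(f(x),s_x)$, and apply (9) to each pair of cells. Letting $n\to\infty$ and then refining the cells shows that the indicator can be replaced by $1/2$, with error $o(n/\eta)$.

The kernel $W(s,s')=\frac1{1+s}\wedge\frac1{1+s'}$ is positive semi-definite. Therefore

$$\frac\eta{2n}\sum_{x,y\text{ regular}}W(s_x,s_y)(u(x)-u(y))^2\le\frac\eta n\sum_{x,y}W(s_x,s_y)\,u(x)^2=(\kappa_0+o(1))\frac n\eta .$$

Lemma 1 gives $V(f,P_\sigma)\ge(\kappa_0-o(1))n/\eta$. We conclude by Result 1, since $\|f\|^2=n-1$.

*Result 3.* At the largest state, $q(z,y)=1$ for all $y$, so $c_\sigma(z,y)\le Q(z,y)\le5/n$. The sum of $c_\sigma(z,y)$ is thus at most $\eta$ over open edges, and is $o(\eta)$ over irregular $y$. On a blocked edge to a regular state, $c_\sigma(z,y)\le n^{-3}$.

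It follows that $t_{-1}(z)=O(\eta)$ and $\sum_yC(z,y)\le(1+o(1))\eta/2$. Lemma 1 with $u=(2/\eta)\mathbf 1_z$ gives $V(f,P_\sigma)\ge(2-o(1))/\eta$. We conclude by Result 1, since $\|f\|^2\le1$. ∎

## B No loss for proposals with a density

We prove an analogue of Result 1 of Proposition 2 for $\delta=0$. The argument is not constructive. It adapts the extreme-point method of Lindenstrauss (1966), in the spirit of the results on prescribed marginals of Gutmann et al. (1991).

**Proposition 7.** *Let $\mathcal X\subset\mathbb R^d$ be Borel, and let $Q(x,\mathrm dy)=Q(x,y)\,\mathrm dy$ with a Borel density. After a Lebesgue null set is removed from $\mathcal X$, there is a Borel choice of directions with $Q(x,\mathrm N_{\pm1}(x))=1/2$ for all $x$.*

For any target with a Lebesgue density, these directions give $P_{\rm rev}=P_{\rm MH}$. By Theorem 7 of Andrieu and Livingstone (2021), it follows that $\mathrm{var}_\lambda(f,P_\sigma)\le\mathrm{var}_\lambda(f,P_{\rm MH})$ for all $f\in L^2(\pi)$ and $\lambda\in[0,1)$. Here $\mathrm{var}_\lambda$ is the sum of autocovariances over all lags $k\in\mathbb Z$, weighted by $\lambda^{|k|}$.

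*Proof.* Extend the density by zero to $\mathbb R^{2d}$. Consider the antisymmetric functions $s\in L^\infty(\mathbb R^{2d})$ with $|s|\le1$ and $\int s(x,y)Q(x,y)\,\mathrm dy=0$ for almost all $x$. They form a non-empty, convex, weak-\* compact set, which has an extreme point $s$. We claim that $|s|=1$ almost everywhere.

Otherwise, $B=\{|s|\le1-\epsilon\}$ has positive measure for some $\epsilon>0$. By Lebesgue's density theorem, there are disjoint cubes $I$ and $I'$ such that $B$ misses less than a fraction $9^{-d}$ of $I\times I'$. Split each cube into $3^d$ congruent subcubes, and select three in each, written $I_0+a_i$ and $I_0'+b_k$ for $1\le i,k\le3$. For $(x,y)$ in a subset of $I_0\times I_0'$ of positive measure, all nine points $(x+a_i,y+b_k)$ lie in $B$.

For each such $(x,y)$, consider the six equations

$$\sum_kh_{ik}\,Q(x+a_i,y+b_k)=0\quad(i=1,2,3),\qquad\sum_ih_{ik}\,Q(y+b_k,x+a_i)=0\quad(k=1,2,3).$$

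They have nine unknowns, so Gaussian elimination selects, measurably in $(x,y)$, a solution with $\max|h_{ik}|=\epsilon$. Set $h(x+a_i,y+b_k)=h_{ik}$, extend $h$ antisymmetrically, and set it to zero elsewhere. Both $s+h$ and $s-h$ belong to the convex set, which contradicts extremality.

Take for $\sigma$ an antisymmetric Borel version of $s$ with values $\pm1$ off the diagonal. Finally, remove the null set of states at which the integral constraint fails. ∎
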